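\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A time-reversal criterion for forgetting past types in dynamic games with dependent states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite games with a finite horizon in which actions are public and each of $N$ players privately observes one coordinate of a controlled Markov chain, her type. The coordinates may be dependent. We ask for which chains the players can forget their past types, whatever the rewards. The answer is read from the chain run backward. Fix the controls and public signals, and factor the law of yesterday's type profile, given today's, into independent blocks of players, as finely as possible. Every game on the chain has an equilibrium using only the public history and the current type if and only if each player's current type determines her own block and its law. The same condition characterizes the chains on which every team has an optimal strategy of this form. It also characterizes those on which the backward-forward recursion for structured equilibria, with off-path beliefs defined by trembles, returns an equilibrium whenever it has a solution. All Nash payoffs of all games survive forgetting if and only if, in addition, the blocks are singletons, that is, types evolve independently \emph{backward} in time. The criterion admits dependent types that keep changing, which answers a question of Vasal. We also classify the stationary chains with full support, and without controls or public signals, that satisfy it.
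\end{abstract}

\section{Introduction}

In a dynamic game with asymmetric information, old private observations can matter long after they have left the rewards. A firm's cost last year may say nothing about its rival's cost this year, and still be needed to interpret the price that the rival posted last year. Recursive methods for such games, built on the common information approach~\cite{NMT13}, are most useful when this does not happen. Each player can then discard her past types and obtain her belief by conditioning one common belief on her current type.

Two basic models have this property. In the first, types start independent and evolve independently given public information. Mahajan treats teams of this kind in~\cite{Ma13}, and the authors of~\cite{VSA19,OTT17} give sequential decompositions for games. In the second, studied by Vasal in~\cite{Va18}, types are arbitrarily dependent but never change. In~\cite[Remark~6]{Va18} he expresses the belief that no such decomposition is possible for types that are both dependent and dynamic, and asks whether some special dynamics allow one. Heydaribeni and Anastasopoulos~\cite{HA20} later treated conditionally independent signals about a fixed hidden state, using private beliefs as private states. Earlier, Cole and Kocherlakota~\cite{CK01} studied equilibria based on the current private state in games with hidden actions.

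The most general results are abstract sufficient conditions. The authors of~\cite{TOT18a,TOT18b,OTT23} define \emph{sufficient private information} and derive decompositions from it. Tang, Subramanian and Teneketzis~\cite{TST24} show that \emph{mutually sufficient} information preserves some sequential equilibrium, and that \emph{unilaterally sufficient} information preserves all Nash and sequential equilibrium payoffs. Each of these definitions requires identities between conditional laws to hold for a continuum of strategy profiles. To our knowledge, it has not been determined which dynamics satisfy the identities, nor whether they are needed for the conclusions.

In this paper, we fix the type process, let the game vary, and ask exactly when the past types can be forgotten. For finite games with public actions, we obtain the following.
\begin{itemize}
\item Forgetting preserves an equilibrium of every game if and only if the time-reversed kernel satisfies a one-step condition that involves no strategies. We call it \emph{backward locality}. When it fails, some game with one binary decision per player has no approximate equilibrium, at a fixed positive tolerance, in which past types are ignored (Theorem~\ref{thm:main}).
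\item Forgetting preserves all Nash payoffs of every game if and only if the time-reversed kernel is a product of individual kernels (Theorem~\ref{thm:payoffs}).
\item The recursion of~\cite{Va18}, extended to changing types and with off-path beliefs defined by trembles, is valid for all games exactly on the backward local processes (Theorem~\ref{thm:recursion}). As in~\cite{Va18}, validity means that its solutions give equilibria. We do not assert that it has a solution.
\end{itemize}
The first two results give converses to the existence and Nash payoff theorems of~\cite{TST24}, for the compression that keeps the public history and the current type. The obvious common generalization of the two basic models, a dependent start followed by independent evolution, can fail the criterion (Example~\ref{ex:time}). The property that the two models share is independent evolution in reversed time.

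Section~\ref{sec:model} sets out the model. Section~\ref{sec:structure} introduces the criterion, with examples and explicit descriptions. Section~\ref{sec:games} contains the three theorems. Remarks and a conclusion follow, and the proofs are in the appendices.

\subsection{Notation}
Capital letters denote random variables. Subscripts are dates, superscripts are players, and $x_{1:t}=(x_1,\dots,x_t)$. For a set $S$ of players, $x^S$ and $x^{-S}$ are the coordinates of $x$ inside and outside $S$, and $\nu^S$ is the marginal on $S$ of a law $\nu$. The indicator of an event is $I\{\cdot\}$, and $\one$ is a column of ones.

\section{General model}\label{sec:model}

The players are $\cN=\{1,\dots,N\}$ and the dates are $1,\dots,T$, with $N,T\ge2$. A \emph{type process} consists of a finite set $\cX=\prod_i\cX^i$ of type profiles, finite sets $\mathcal U$ of controls and $\mathcal Z$ of public signals, an initial law $Q$ on $\cX$, and kernels $K_t$ such that
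\begin{equation}
(X_{t+1},Z_t)\sim K_t(\cdot,\cdot\,|\,X_t,U_t),\qquad t<T.
\end{equation}
No independence or positivity is assumed.

A \emph{game} on the process specifies finite action sets $\cA^i_t$, control maps $U_t=\kappa_t(A_t)$ and rewards $R^i_t(X_t,A_t)$. The public history at date $t$ is $c_t=(a_{1:t-1},z_{1:t-1})$, and player $i$ knows $h^i_t=(c_t,x^i_{1:t})$. Rewards are not observed. Players act simultaneously, with $A^i_t\sim g^i_t(\cdot|h^i_t)$, and player $i$ maximizes
\begin{equation}
J^i(g)=\E^g\Big[\sum_{t=1}^TR^i_t(X_t,A_t)\Big].
\end{equation}
Histories that no strategy profile can produce are deleted. A \emph{team} is a game in which all players have the same rewards.

A strategy is \emph{forgetful} if $g^i_t$ depends on $h^i_t$ only through $(c_t,x^i_t)$. Deviations from a forgetful profile may always use the whole private history.

\section{Structural Results}\label{sec:structure}

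\subsection{The backward kernel}
A \emph{record} of length $t<T$ is a sequence $(u_s,z_s)_{s\le t}$. Along a record, put $q_1=Q$ and
\begin{equation}
p_s(x,y)=q_s(x)K_s(y,z_s|x,u_s),\qquad q_{s+1}(y)=\sum_xp_s(x,y).
\end{equation}
Call $y$ \emph{feasible} if $q_{t+1}(y)>0$. For feasible $y$, the \emph{backward kernel} is
\begin{equation}
B_t(x|y)=p_t(x,y)/q_{t+1}(y).
\end{equation}
It is the law of $X_t$ given $X_{t+1}=y$ and the signals, when the controls are applied in open loop. It depends on the record, but not on a game or on strategies.

Let $\nu$ be a law on $\cX$. A set $S\subseteq\cN$ \emph{splits} $\nu$ if $\nu=\nu^S\otimes\nu^{-S}$. If $S$ and $S'$ both split $\nu$, taking marginals gives $\nu=\nu^{S\cap S'}\otimes\nu^{S\setminus S'}\otimes\nu^{-S}$. So the splitting sets are closed under intersection and complement. The minimal nonempty ones, called \emph{blocks}, partition $\cN$, and $\nu$ is the product of its marginals on the blocks. The \emph{factor} of player $i$ in $\nu$ is the pair $(S,\nu^S)$, where $S$ is her block. If a set $S'\ni i$ splits $\nu$, then a subset of $S'$ splits $\nu$ exactly when it splits $\nu^{S'}$. Hence $i$ has the same factor in $\nu$ and in $\nu^{S'}$.

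\begin{definition}\label{def:local}
A record of length $t$ is \emph{local} if, for each $i$, the factor of $i$ in $B_t(\cdot|y)$ depends on the feasible profile $y$ only through $y^i$. The process is \emph{backward local} if every record is local. It is \emph{backward independent} if for every record there are stochastic kernels $B^i_t$ such that
\begin{equation}\label{eq:BI}
B_t(x|y)=\prod_iB^i_t(x^i|y^i)\qquad\text{for all feasible }y.
\end{equation}
\end{definition}

Thus backward independence is backward locality with all blocks singletons.

Under a forgetful strategy, an action of player $j$ multiplies probabilities by a weight $\lambda^j(x^j)$. For a record of length $t$, a player $i$, a type $y^i$ and weights $\lambda=(\lambda^j)_{j\ne i}$, we therefore define the matrix
\begin{equation}\label{eq:M}
M_\lambda(x^i,y^{-i})=\sum_{x^{-i}}p_t(x,y)\prod_{j\ne i}\lambda^j(x^j).
\end{equation}
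For nonnegative weights, rank at most one says that the old type of $i$ adds nothing to her forecast of the others' new types. The following lemma is the main step of the paper.

\begin{lemma}\label{lem:rank}
For a given record, the following are equivalent.
\begin{enumerate}
\item[(i)] The record is local.
\item[(ii)] $M_\lambda$ has rank at most one for all $i$, $y^i$ and all real weights.
\item[(iii)] $M_\lambda$ has rank at most one for all $i$, $y^i$ and all weights with values in $\{0,1\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

\subsection{The common belief}
Definition~\ref{def:local} concerns one step of a process that no player has yet signaled about. The next lemma shows that it survives any amount of signaling. Write $\pi_t(x)=P^g(X_t=x|c_t)$.

\begin{lemma}\label{lem:belief}
Consider a forgetful profile $g$ in a game on a backward local process. At each public history of positive probability there are nonnegative functions $\lambda^j_t$ with
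\begin{equation}\label{eq:tilt}
P^g(c_t,X_t=x)=q_t(x)\prod_j\lambda^j_t(x^j).
\end{equation}
Moreover, at each private history of positive probability,
\begin{equation}\label{eq:identity}
P^g(x^{-i}_t\,|\,c_t,x^i_{1:t})=\pi_t(x^{-i}_t\,|\,x^i_t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

\subsection{Examples}
Static types are backward independent, since $B_t$ is the identity. So are types whose paths are independent given the record, and types made public with delay one. Suppose next that signals are independent across players and i.i.d.\ over time given a fixed hidden state, as in the uncontrolled case of~\cite{HA20}. Let a type be the vector of signal counts. In reversed time each player independently deletes a uniformly chosen signal, so \eqref{eq:BI} holds again. Dependent profiles drawn afresh at each date are backward local but not backward independent.

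\begin{example}[The direction of time]\label{ex:time}
Let $N=2$, $\cX^i=\{-1,1\}$ and $\alpha,\sigma\in(0,1)$. Start from $Q(x)=(1+\alpha x^1x^2)/4$, and let each type independently keep its sign with probability $(1+\sigma)/2$. Then
\[
B_1(x|y)\propto(1+\alpha x^1x^2)(1+\sigma x^1y^1)(1+\sigma x^2y^2).
\]
Its only block is $\{1,2\}$, and it changes with $y^2$ when $y^1$ is fixed. So the process is not backward local. Now read the same $T$ profiles in the opposite order. The new process has
\[
q_t(x)=\frac{1+\alpha\sigma^{2(T-t)}x^1x^2}{4},\qquad
K_t(y|x)=\frac{q_{t+1}(y)}{q_t(x)}\prod_{i}\frac{1+\sigma x^iy^i}{2}.
\]
Its transitions are strictly positive and coupled, its types are dependent at every date, and it is backward independent.
\end{example}

\begin{example}[An expired type as a key]\label{ex:key}
Let $b,s_1,s_2,\dots$ be independent fair bits, and let $x^1_t=s_t$ and $x^2_t=(s_t,b)$. The static part and the i.i.d.\ part are each backward local. Their combination is not, because the factor of player~1 involves $b$. In the absence of actions, $s_t$ is useless to player~1 after date $t$. She needs it if player~2 has announced $b\oplus s_t$.
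\end{example}

\begin{example}[Recycled cards]\label{ex:cards}
Each player is dealt $k$ cards at random from $n\ge Nk+2$ distinct cards, and her type is her hand. The control names a player $u$. She shows a uniformly chosen card $z$ from her hand, it is shuffled into the pile, and she privately draws a card. Let $\Psi(x)$ indicate that the hands in $x$ are disjoint, and suppose $q_t(x)=\Psi(x)\prod_jf^j(x^j)$, as holds for $t=1$. Then
\[
p_t(x,y)\propto\Psi(y)\,f^u(x^u)\,I\{z\in x^u\subseteq y^u\cup\{z\}\}\prod_{j\ne u}f^j(x^j)\,I\{x^j=y^j,\ z\notin y^j\},
\]
because the indicators on the right force $\Psi(x)=1$. Hence $q_{t+1}$ has the same form and \eqref{eq:BI} holds. The kernel does not depend on time, and dependence never dies out. After consecutive moves by two different players, whatever the record, there is a card that either of them may hold but not both.
\end{example}

\subsection{Explicit forms of the criterion}
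Call a law on $\cX$ \emph{connected} if, for all $i\ne j$, no nonempty proper subset of its support is determined both by $y^i$ and by $y^j$. Any law with full support is connected.

\begin{proposition}\label{prop:forms}
Fix a record of length $t$.
\begin{enumerate}
\item[(i)] Let $N=2$, and join two feasible profiles if they share a coordinate. The record is local if and only if, on each component of this graph, $B_t(\cdot|y)$ is either constant or of the form $B^1(\cdot|y^1)\otimes B^2(\cdot|y^2)$.
\item[(ii)] Let $q_{t+1}$ be a positive multiple of a connected law. The record is local if and only if, for some $D\subseteq\cN$, some law $\rho$ and some kernels $B^i$,
\begin{equation}\label{eq:D}
B_t(x|y)=\rho(x^D)\prod_{i\notin D}B^i(x^i|y^i)\qquad\text{for all feasible }y.
\end{equation}
\end{enumerate}
\end{proposition}

The reversed process of Example~\ref{ex:time} is not stationary, and Example~\ref{ex:cards} has public signals. For connected stationary chains without controls or signals, only combinations of the familiar models remain.

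\begin{proposition}\label{prop:stationary}
Suppose there are no controls or signals, $K_t=K$, and $Q$ is connected and invariant under $K$. The process is backward local if and only if there is $D\subseteq\cN$ with the following properties.
\begin{enumerate}
\item[(i)] The sequence $(X^D_t)_t$ is i.i.d.\ and independent of $(X^{-D}_t)_t$.
\item[(ii)] Each $i\notin D$ has a label $l^i(X^i_t)$ that moves by a fixed permutation. Given the initial labels, which may be dependent, the paths of these players are independent Markov chains, each with a law depending only on its own label.
\end{enumerate}
\end{proposition}

Finally, one finite computation settles all horizons and all control sequences.

\begin{proposition}\label{prop:test}
Let $K_t=K$, with controls and signals allowed, and let $d=|\cX|(|\cX|+1)/2$. If the process is backward local for $T=d+1$, it is so for every $T$. When $Q$ and $K$ are explicit rational tables, this can be decided in polynomial time.
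\end{proposition}

The three propositions are proved in Appendix~\ref{app:props}.

\section{Dynamic games with asymmetric information}\label{sec:games}

\subsection{Solution concept}
A profile is an \emph{$\varepsilon$-Nash equilibrium} if no player can gain more than $\varepsilon$ by deviating. A \emph{sequential equilibrium}~\cite{KW82} is a profile and a belief system such that each strategy is optimal at every private history, and the pair is a limit of fully mixed profiles with their Bayesian beliefs. It is in particular a perfect Bayesian equilibrium and a Nash equilibrium.

\subsection{When the past can be forgotten}

\begin{theorem}\label{thm:main}
For a type process as in Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item[(a)] The process is backward local.
\item[(b)] In every game, every forgetful profile satisfies \eqref{eq:identity} at all private histories of positive probability.
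\item[(c)] Every game has a forgetful sequential equilibrium.
\item[(d)] Every team has a forgetful profile that is optimal among all profiles.
\end{enumerate}
If these fail, there are $\varepsilon>0$, a team and a zero-sum game, each with one binary decision per player, that have no forgetful $\varepsilon$-Nash equilibrium.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

That a property like (b) suffices for (c) and (d) is known in substance~\cite{TST24,TOT18a}. The new content is the description (a) and its necessity.

A block with several members leaves behind dependent types. They are of no use for forecasting, but players can coordinate on them. The next theorem shows that this always creates a new equilibrium payoff in some game.

\begin{theorem}\label{thm:payoffs}
A type process is backward independent if and only if, in every game on it, every Nash equilibrium payoff vector is the payoff vector of a forgetful Nash equilibrium.
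\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:payoffs}.
\end{IEEEproof}

\subsection{Sequential decomposition}
We now extend the recursion of~\cite{Va18} to changing types. After a deviation, a player's true type may have probability zero under the common belief, and conditioning on it is then undefined. Following the idea of trembles in~\cite{KW82}, we keep the order of magnitude of such events.

For a polynomial $f$ in a variable $\eta$ with nonnegative coefficients, let $\operatorname{lo}f$ be its term of lowest degree, with $\operatorname{lo}0=0$. An \emph{extended belief} is a nonzero vector $(\pi(x))_{x\in\cX}$ of monomials $r\eta^k$ with $r\ge0$. Proportional vectors are identified. When $\pi(x^i,\cdot)\ne0$, put
\[
\pi(x^{-i}|x^i)=\lim_{\eta\downarrow0}\frac{\pi(x)}{\sum_{\tilde x^{-i}}\pi(x^i,\tilde x^{-i})}.
\]
For prescriptions $\gamma=(\gamma^j(\cdot|\cdot))_j$, which map types to mixed actions, the update is
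\begin{equation}\label{eq:F}
F_t(\pi,\gamma,a,z)(y)=\operatorname{lo}\sum_x\pi(x)K_t(y,z|x,\kappa_t(a))\prod_j\big(\gamma^j(a^j|x^j)+\eta\big).
\end{equation}
After normalizing and letting $\eta\downarrow0$, this is Bayes' rule wherever that rule applies.

\subsubsection{Backward Recursion}
For $t=T,\dots,1$ and each extended belief $\pi$, find $\gamma=\theta_t[\pi]$ with the following property. For all $i$ and all $x^i$ with $\pi(x^i,\cdot)\ne0$, the law $\gamma^i(\cdot|x^i)$ is supported on the actions $a^i$ that maximize
\begin{align}
G^i_t(\pi,x^i,a^i)=\sum_{x^{-i},a^{-i}}&\pi(x^{-i}|x^i)\prod_{j\ne i}\gamma^j(a^j|x^j)\Big[R^i_t(x,a)\nonumber\\
&+\sum_{y,z}K_t(y,z|x,\kappa_t(a))\,V^i_{t+1}\big(F_t(\pi,\gamma,a,z),y^i\big)\Big].\label{eq:G}
\end{align}
Then set $V^i_t(\pi,x^i)=\max_{a^i}G^i_t(\pi,x^i,a^i)$. The inner sum is absent for $t=T$. Terms of weight zero are omitted, and the remaining terms are well defined.

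\subsubsection{Forward Recursion}
Given a solution $\theta$, start from $\pi^*_1=Q$ and, along each public history, put
\begin{equation}
\beta^{*,i}_t(\cdot|h^i_t)=\theta^i_t[\pi^*_t](\cdot|x^i_t),\qquad
\pi^*_{t+1}=F_t(\pi^*_t,\theta_t[\pi^*_t],a_t,z_t).
\end{equation}

\begin{theorem}\label{thm:recursion}
If the process is backward local, then in every game and for every solution $\theta$, the profile $\beta^*$ is part of a sequential equilibrium in which the belief of player $i$ about $X^{-i}_t$ is $\pi^*_t(\cdot|x^i_t)$. If it is not backward local, there is a game in which the recursion has a solution and no solution gives a Nash equilibrium.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:recursion}.
\end{IEEEproof}

\section{Remarks}

\begin{remark}
Theorem~\ref{thm:main} discards only the private past, and its equilibria may use the whole public history. Replacing that history by a common belief is a separate step, which can destroy existence~\cite{TTSNT23}. This is why Theorem~\ref{thm:recursion} assumes a solution.
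\end{remark}

\begin{remark}
Without controls or signals, $q_t$ is fixed in advance. By \eqref{eq:tilt}, the on-path common beliefs at date $t$ of a backward local process then lie in a family with at most $\sum_i(|\cX^i|-1)$ parameters, as for independent types. For static types this product form is classical~\cite{MZ71}. By Theorem~\ref{thm:main}, it holds whenever forgetting is possible in all games.
\end{remark}

\begin{remark}
The negative statements concern the given types and the class of all games. They do not exclude forgetful equilibria in a particular game, or decompositions with larger private states. An enlargement of the types that is again a type process can be tested by the same criterion, for rewards that may depend on the enlarged types.
\end{remark}

\section{Conclusion}
For finite games with public actions and Markov types, the time-reversed kernel decides whether past types can be forgotten. Backward locality is necessary and sufficient for keeping an equilibrium of every game, and backward independence for keeping all Nash payoffs. The dynamics asked for in~\cite{Va18} therefore exist, although Proposition~\ref{prop:stationary} supports the doubt expressed there in the stationary case it covers. Hidden actions and continuous types are not treated here.

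\appendices

\section{(Proofs of Lemmas~\ref{lem:rank} and~\ref{lem:belief})}\label{app:lemmas}

For $N=2$, the passage from (ii) to (i) in Lemma~\ref{lem:rank} rests on the classical fact that a linear space of matrices of rank at most one has a common left or right factor. Unique factorization handles any $N$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rank}]
Fix $i$ and $y^i$. If no feasible profile contains $y^i$, then $M_\lambda=0$ and there is nothing to check. Assume that one does.

(i)$\Rightarrow$(ii). Let $(S,\nu)$ be the factor of $i$ determined by $y^i$. Then $p_t(x,y)=\nu(x^S)r(x^{-S},y^{-i})$ for some $r$, which vanishes when $y$ is infeasible. So
\[
M_\lambda(x^i,y^{-i})=\Big[\sum_{x^{S\setminus i}}\nu(x^S)\prod_{j\in S\setminus i}\lambda^j(x^j)\Big]\Big[\sum_{x^{-S}}r(x^{-S},y^{-i})\prod_{j\notin S}\lambda^j(x^j)\Big].
\]

(ii)$\Leftrightarrow$(iii). One direction is trivial. For the other, a $2\times2$ minor of $M_\lambda$ is a quadratic form in each vector $\lambda^j$ separately. A quadratic form is zero if it vanishes at the unit vectors and at the sums of two distinct unit vectors. Apply this to one player $j$ after another.

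(ii)$\Rightarrow$(i). Treat the $\lambda^j(x^j)$ as indeterminates. Then $M_\lambda$ is a nonzero matrix over $\mathbb R[\lambda]$ whose $2\times2$ minors vanish. Divide a nonzero column by the greatest common divisor of its entries, and call the result $(f_{x^i})_{x^i}$. Every column is a rational function times this vector. In lowest terms, the denominator of that function divides all the $f_{x^i}$, so it is constant. Thus
\[
M_\lambda(x^i,y^{-i})=f_{x^i}(\lambda)\,e_{y^{-i}}(\lambda)
\]
with polynomials $e_{y^{-i}}$.

Each nonzero entry of $M_\lambda$ is homogeneous of degree one in each group of variables $\lambda^j$. Its divisors are therefore homogeneous in each group. The product of any nonzero $f_{x^i}$ and any nonzero $e_{y^{-i}}$ is such an entry. Hence there is $d_j\in\{0,1\}$ such that, in $\lambda^j$, all nonzero $f_{x^i}$ have degree $d_j$ and all nonzero $e_{y^{-i}}$ have degree $1-d_j$.

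Put $S=\{i\}\cup\{j:d_j=1\}$. Comparing the coefficients of $\prod_{j\ne i}\lambda^j(x^j)$ gives real arrays $\hat f,\hat e$ with
\[
p_t(x,y)=\hat f(x^S)\,\hat e(x^{-S},y^{-i})\qquad\text{for all }x,\ y^{-i}.
\]
For feasible $y$, the sum of the left side over $x$ is positive. So $S$ splits $B_t(\cdot|y)$, with marginal $\hat f/\sum\hat f$ on $S$. Neither $S$ nor this marginal depends on $y^{-i}$. The factor of $i$ in $B_t(\cdot|y)$ is her factor in this marginal, which proves (i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:belief}]
Fix a public history and write $m_t(x)=P^g(c_t,X_t=x)$. We prove by induction \eqref{eq:tilt} and the existence of functions $\phi^i_t$ with
\begin{equation}\label{eq:phi}
P^g(c_t,x^i_{1:t},x^{-i}_t)=\phi^i_t(x^i_{1:t})\,m_t(x_t).
\end{equation}
Normalizing \eqref{eq:phi} over $x^{-i}_t$ gives \eqref{eq:identity}. Both claims are trivial for $t=1$.

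Assume them at $t$, and put $\tilde\lambda^j(x^j)=\lambda^j_t(x^j)g^j_t(a^j_t|c_t,x^j)$. Then
\begin{equation}\label{eq:two}
P^g(c_{t+1},X_t=x,X_{t+1}=y)=p_t(x,y)\prod_j\tilde\lambda^j(x^j).
\end{equation}
For feasible $y$, summing over $x$ gives
\[
m_{t+1}(y)=q_{t+1}(y)\prod_{(S,\nu)}\Big[\sum_{x^S}\nu(x^S)\prod_{j\in S}\tilde\lambda^j(x^j)\Big],
\]
where $(S,\nu)$ runs over the factors of $B_t(\cdot|y)$. Let $\lambda^j_{t+1}$ be the bracket for the factor of $j$ if $j$ is the least member of her block, and $1$ otherwise. By locality it is a function of $y^j$. Since $m_{t+1}$ vanishes at infeasible $y$, this proves \eqref{eq:tilt} at $t+1$.

Next, \eqref{eq:phi} gives
\[
P^g(c_{t+1},x^i_{1:t},X_{t+1}=y)=\phi^i_t(x^i_{1:t})\,\tilde\lambda^i(x^i_t)M_{\tilde\lambda}(x^i_t,y^{-i}).
\]
For fixed $y^i$, the matrix $\tilde\lambda^i(x^i)M_{\tilde\lambda}(x^i,y^{-i})$ is nonnegative, has column sums $m_{t+1}(y)$, and has rank at most one by Lemma~\ref{lem:rank}. It therefore equals $b(x^i,y^i)m_{t+1}(y)$ for some $b$. Take $\phi^i_{t+1}=\phi^i_t\,b$.
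\end{IEEEproof}

\section{(Proofs of Propositions~\ref{prop:forms}--\ref{prop:test})}\label{app:props}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:forms}]
(i) Suppose the record is local. If $\{1,2\}$ is a block at $y$, then $B_t(\cdot|y)$ is the factor of both players. It is then the same at every neighbor of $y$, and so throughout the component. In any other component all blocks are singletons, and the marginal of $i$ depends only on $y^i$. The converse holds because the feasible profiles with a given $y^i$ lie in one component.

(ii) Suppose the record is local, and let $(S,\nu)$ be a factor at some feasible profile, with distinct $i,j\in S$. The set of feasible $y$ at which it is a factor is determined both by $y^i$ and by $y^j$. So it contains all feasible profiles. Let $D$ be the union of these blocks and $\rho$ the product of their laws. All other blocks are singletons, which gives \eqref{eq:D}. Conversely, under \eqref{eq:D} a player in $D$ has her factor in $\rho$, and any other player has the factor $(\{i\},B^i(\cdot|y^i))$.
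\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:stationary}]
Delete the types of probability zero. Under (i) and (ii), the type $X^i_{t+1}$ determines the initial label of $i$, so \eqref{eq:D} holds and the process is backward local.

Conversely, assume backward locality. Since $q_t=Q$, the kernel $B=B_t$ does not depend on $t$, and it has the form \eqref{eq:D}. From $Q(x)=\sum_yQ(y)B(x|y)$ we get $Q=\rho\otimes Q^{-D}$, with $Q^{-D}$ invariant under $\bigotimes_{i\notin D}B^i$. The law of the whole path is
\begin{equation}\label{eq:path}
\prod_{t\le T}\rho(x^D_t)\ \cdot\ Q^{-D}(x^{-D}_T)\prod_{i\notin D}\prod_{t<T}B^i(x^i_t|x^i_{t+1}),
\end{equation}
which proves (i).

The positive law $Q^i$ is invariant under $B^i$, so all states of $B^i$ are recurrent. Let $l^i(x^i)$ be the cyclic class of $x^i$ within its recurrent class. The kernel $B^i$ permutes these classes. If $k$ is a common multiple of all the periods, then $(B^i)^{nk}(\cdot|y^i)\to Q^i(\cdot|l^i(y^i))$ as $n\to\infty$. Invariance now gives
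\[
Q^{-D}(x^{-D})=\sum_{y^{-D}}Q^{-D}(y^{-D})\prod_{i\notin D}Q^i\big(x^i|l^i(y^i)\big).
\]
So, given the labels, the types $X^i_T$ are independent, each with a law determined by its own label. By \eqref{eq:path} the same holds for the paths. Each is the reversal of a Markov chain and hence Markov. This proves (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:test}]
We use the spanning argument from the equivalence test for probabilistic automata~\cite{Tz92}. By Lemma~\ref{lem:rank}, a record of length $t$ is local exactly when certain minors vanish. These are linear conditions on the symmetric matrix $q_tq_t^\top$, with coefficients depending only on $(u_t,z_t)$.

For $w=(u,z)$ let $K_w$ be the matrix $K(y,z|x,u)$, with rows indexed by $x$. Let $E_t$ be the span of the matrices $q_sq_s^\top$, over all $s\le t$ and all records. Then $\dim E_1=1$ and $E_{t+1}=E_1+\sum_wK_w^\top E_tK_w$. These spaces increase strictly until they become constant, and they have dimension at most $d$. Hence $E_t\subseteq E_d$ for all $t$, and it suffices to check records of length at most $d$.

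For the algorithm, search breadth first from the empty record. Keep and extend a record only if its matrix $qq^\top$ is outside the span of those already kept. At most $d$ records are kept, each of length less than $d$, and their matrices span $E_d$. Test each one-step extension of these records by Definition~\ref{def:local}. Players with a single type form singleton blocks, and the others have at most $|\cX|$ subsets to test for splitting. All numbers involved have polynomial length.
\end{IEEEproof}

\section{(Proof of Theorem~\ref{thm:main})}\label{app:main}

For a fully mixed profile $g$, define the \emph{action value}
\[
G^{i,g}_t(h^i_t,a^i)=\E^g\Big[\sum_{s\ge t}R^i_s(X_s,A_s)\,\Big|\,h^i_t,\ A^i_t=a^i\Big].
\]

\begin{lemma}\label{lem:values}
\begin{enumerate}
\item[(i)] If $g$ is fully mixed and forgetful and satisfies \eqref{eq:identity}, then $G^{i,g}_t$ depends on $h^i_t$ only through $(c_t,x^i_t)$.
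\item[(ii)] Let fully mixed profiles converge to $g$, and let their action values converge to $G$. If $g$ uses only maximizers of $G$ at every private history, then $g$ and any subsequential limit of their beliefs form a sequential equilibrium.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Given $(c_t,x_t)$, play from date $t$ on is independent of earlier types. Now apply \eqref{eq:identity}.

(ii) By continuity, $G$ gives the action values under $g$ and the limit beliefs. We use the one-shot deviation principle~\cite{HJS96}: in a finite game with perfect recall, a limit of fully mixed profiles and their Bayesian beliefs is a sequential equilibrium if no player gains, at any information set, by changing her action there only.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b) is Lemma~\ref{lem:belief}.

(b)$\Rightarrow$(c). Introduce one agent for each possible $(i,t,c_t,x^i_t)$, with payoff $J^i$. With probability $\eta\in(0,1)$ the agent's choice is replaced by a uniform one. No agent acts twice in a play, so payoffs are affine in each agent's mixed action. Nash's theorem gives an equilibrium, which induces a fully mixed forgetful profile $g^\eta$. Each agent is reached with positive probability. By Lemma~\ref{lem:values}(i), he ranks his actions by $G^{i,g^\eta}_t(h^i_t,\cdot)$, for every $h^i_t$ that he represents. Thus $g^\eta$ gives probability at most $\eta$ to each action that does not maximize this function. Let $\eta\downarrow0$ along a sequence on which profiles and action values converge, and apply Lemma~\ref{lem:values}(ii).

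(a)$\Rightarrow$(d). Call a profile \emph{$t$-forgetful} if the decision of each $i$ at date $s$ uses only $(c_s,x^i_s)$ for $s\le t$, and only $(c_s,x^i_{t:s})$ for $s>t$. Every profile is $1$-forgetful, and an optimal profile exists. So it suffices to turn a $t$-forgetful profile into a $(t+1)$-forgetful one without loss.

Equation \eqref{eq:two} involves only decisions up to date $t$, so it applies. Given $C_{t+1}=c$ and $X_{t+1}=y$, the law of $X_t$ is therefore the product, over the factors $(S,\nu)$ of $B_t(\cdot|y)$, of the laws $\nu_c\propto\nu\prod_{j\in S}\tilde\lambda^j$. For every triple $(c,S,\nu)$ that occurs with positive probability, draw in advance an independent sample $\omega_{c,S,\nu}$ from $\nu_c$. Let $\hat X^i$ be coordinate $i$ of the sample indexed by $C_{t+1}$ and the factor of $i$. By locality, $\hat X^i$ is a function of $(\omega,C_{t+1},X^i_{t+1})$. Define it arbitrarily on null histories.

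The triple $(C_{t+1},X_{t+1},\hat X)$ has the same law as $(C_{t+1},X_{t+1},X_t)$. So the expected reward is unchanged if every player uses $\hat X^i$ in place of $X^i_t$ after date $t$. Some fixed value of $\omega$ does at least as well as the average, and it gives a $(t+1)$-forgetful profile.

It remains to construct the two games when (a) fails. They also show that (c) and (d) fail, since an optimal profile of a team is a Nash equilibrium.

By Lemma~\ref{lem:rank} there are a record $(u_s,z_s)_{s\le t}$, a player $i$, a type $\bar y^i$ and weights $\lambda^j$ with values in $\{0,1\}$ for which $M_\lambda$ has two linearly independent rows $x^i_+$ and $x^i_-$. Let $m_\pm>0$ be their sums. The normalized rows differ, so some column $\bar y^{-i}$ has
\[
r_+:=\frac{M_\lambda(x^i_+,\bar y^{-i})}{m_+}>\frac{M_\lambda(x^i_-,\bar y^{-i})}{m_-}=:r_-.
\]
Put $\tau=(r_++r_-)/2$ and $\delta=\min(m_+,m_-)(r_+-r_-)/2>0$.

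Take constant control maps, equal to $u_s$ for $s\le t$. Each $j\ne i$ makes an announcement $a^j_t\in\{0,1\}$, and then $i$ places a bet $a^i_{t+1}\in\{0,1\}$. All other action sets are singletons. Let
\[
L^j=I\{a^j_t\ne\lambda^j(x^j_t)\},\qquad W=a^i_{t+1}\big(I\{x_{t+1}=\bar y\}-\tau\big).
\]
In the team, everyone receives $W-2\sum_jL^j$. In the zero-sum game, $i$ receives $W+2\sum_jL^j$, and $j\ne i$ receives $-2L^j-W/(N-1)$. Note that $W$ lies in $[-\tau,1-\tau]$, an interval of length one.

Let $g$ be a forgetful $\varepsilon$-Nash equilibrium of either game. If $j$ switches to the truthful announcement $\lambda^j(x^j_t)$, play changes only on the event $L^j=1$, where she gains at least $2-1$. So $\E^gL^j\le\varepsilon$. It follows that, for any strategy of $i$, replacing $g^{-i}$ by truthful announcements changes $\E W$ by at most $(N-1)\varepsilon$.

Let $\bar c$ be the public history with signals $z_{1:t}$ and all announcements equal to $1$. Under truthful announcements,
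\[
P\big(\bar c,\ X^i_t=x^i,\ X_{t+1}=(\bar y^i,y^{-i})\big)=M_\lambda(x^i,y^{-i}).
\]
At $(\bar c,\bar y^i)$, the strategy $g^i$ bets with one probability $b$, whatever $x^i_t$ was. Modify it there so that it bets after $x^i_+$ and abstains after $x^i_-$. Against truthful announcements this raises $\E W$ by
\[
\big((1-b)m_++bm_-\big)(r_+-r_-)/2\ \ge\ \delta.
\]
Hence $\varepsilon\ge\delta-2(N-1)\varepsilon$. So neither game has a forgetful $\varepsilon$-Nash equilibrium for $\varepsilon<\delta/(2N-1)$.
\end{IEEEproof}

\section{(Proof of Theorem~\ref{thm:payoffs})}\label{app:payoffs}

The first half uses the averaging idea behind~\cite[Theorem~2]{TST24}. The second half uses scoring rules as in peer prediction~\cite{MRZ05}, followed by a rank count.

\begin{IEEEproof}
Assume backward independence. Along any record, \eqref{eq:BI} gives by induction
\[
Q(x_1)\prod_{s<t}K_s(x_{s+1},z_s|x_s,u_s)=q_t(x_t)\prod_i\prod_{s<t}B^i_s(x^i_s|x^i_{s+1}).
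\]
Extend each strategy $g^i$ arbitrarily to the deleted histories, and put
\[
\Lambda^i_t(c_t,x^i_t,a^i_t)=\sum_{x^i_{1:t-1}}\prod_{s<t}B^i_s(x^i_s|x^i_{s+1})\prod_{s\le t}g^i_s(a^i_s|c_s,x^i_{1:s}).
\]
Then $P^g(c_t,x_t,a_t)=q_t(x_t)\prod_i\Lambda^i_t$. So all payoffs depend on $g^i$ only through $\Lambda^i$.

Define a forgetful strategy by $\bar g^i_t(\cdot|c_t,x^i)\propto\Lambda^i_t(c_t,x^i,\cdot)$, arbitrarily where the right side vanishes. The normalizing constant is $1$ for $t=1$, and for $t>1$ it is
\[
\sum_{x^i_{t-1}}B^i_{t-1}(x^i_{t-1}|x^i)\,\Lambda^i_{t-1}(c_{t-1},x^i_{t-1},a^i_{t-1}).
\]
By induction, $\bar g^i$ has the same $\Lambda^i$ as $g^i$. Thus $\bar g$ has the same payoffs as $g$, and so does every unilateral deviation from it. If $g$ is a Nash equilibrium, so is $\bar g$.

Now assume the process is not backward independent. If it is not backward local, Theorem~\ref{thm:main} gives a game with no forgetful Nash equilibrium, and we are done. Otherwise, for some record of length $t$ and some feasible $\bar y$, the law $\nu=B_t(\cdot|\bar y)$ is not the product of its marginals. Under $\nu$, some $X^i$ is dependent on $(X^1,\dots,X^{i-1})$. Let $j$ be least such that $X^i$ is dependent on $(X^1,\dots,X^j)$, and put $S=\{1,\dots,j-1\}$. Then $X^i$ and $X^j$ are dependent given some event $X^S=\bar x^S$ of positive probability.

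\emph{The game.} Take constant control maps that follow the record. At date $t$ each $k\in S$ announces a bit. Her only reward is $1$ if it equals $I\{x^k_t=\bar x^k\}$. In every Nash equilibrium these announcements are truthful almost surely, and we compute probabilities accordingly. The only other decisions are those of $i$ and $j$ at date $t+1$.

For $k=i,j$ put $H^k=(C_{t+1},X^k_{1:t})$. Consider the matrix
\[
P\big(X_{t+1}=\bar y,\ H^i=h^i,\ H^j=h^j\big),
\]
with zero rows and columns removed. It is block diagonal, with one block for each of the $n$ public histories $c$ such that $m_c:=P(c,X_{t+1}=\bar y)>0$. The block for the signals of the record and all announcements equal to $1$ has rank at least two, by the choice of $\bar x^S$. So the matrix has rank at least $n+1$.

Merge proportional rows by adding them, and do the same for columns. The resulting matrix $\Gamma$ has the same rank and has no two proportional rows or columns. Each original row induces the same conditional law on column classes as its own class does, and likewise for columns.

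Let the actions of $i$ and $j$ be the row and column classes. Give them the rewards $I\{x_{t+1}=\bar y\}Y(a^i,a^j)$ and $I\{x_{t+1}=\bar y\}Y'(a^i,a^j)$, for matrices $Y,Y'$ to be chosen. All rewards not yet specified are zero.

\emph{An equilibrium with memory.} Let $\Gamma(\cdot|a)$ be the normalized row $a$, and take the quadratic score $Y(a,b)=2\Gamma(b|a)-\sum_{b'}\Gamma(b'|a)^2$. Define $Y'$ symmetrically. If $j$ names her class, then naming $a'$ when the true class is $a$ costs $i$ a positive multiple of $\|\Gamma(\cdot|a)-\Gamma(\cdot|a')\|^2$. The same holds for $j$. These losses are positive for $a'\ne a$. So naming one's class is a Nash equilibrium for all $(Y,Y')$ in a nonempty open set $O$. It gives player $i$ the payoff $\langle\Gamma,Y\rangle=\sum_{a,b}\Gamma(a,b)Y(a,b)$.

\emph{Forgetful equilibria.} In a forgetful Nash equilibrium, for each $c$ with $m_c>0$, the mixed actions at $(c,\bar y^i)$ and $(c,\bar y^j)$ form a Nash equilibrium of the bimatrix game $(Y,Y')$. Let $\mathcal I,\mathcal J$ be their supports, $\xi$ the mixed action of $j$ on $\mathcal J$, and $v$ the payoff of $i$. Then $Y_{\mathcal{IJ}}\xi=v\one$.

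For almost every $Y$, the matrix $[Y_{\mathcal{IJ}},\one]$ has independent columns whenever $|\mathcal I|>|\mathcal J|$. So $|\mathcal I|\le|\mathcal J|$, and the same argument with $Y'$ gives equality. For almost every $Y$ all square submatrices are invertible, and then
\[
v=v_{\mathcal{IJ}}(Y):=\frac1{\one^\top Y_{\mathcal{IJ}}^{-1}\one}.
\]
Thus, for almost every $(Y,Y')$, the payoff of $i$ in any forgetful Nash equilibrium is the value of one of finitely many rational functions $\sum_cm_cv_{\mathcal I_c\mathcal J_c}(Y)$.

The gradient of $v_{\mathcal{IJ}}$ is $v_{\mathcal{IJ}}^2\,(Y_{\mathcal{IJ}}^{-\top}\one)(Y_{\mathcal{IJ}}^{-1}\one)^\top$, padded with zeros. It has rank one, so each of these sums has a gradient of rank at most $n$. The gradient of $\langle\Gamma,Y\rangle$ is $\Gamma$, of rank at least $n+1$. Hence no sum is identically $\langle\Gamma,Y\rangle$, and each agrees with it only on a null set. For almost every $(Y,Y')\in O$, the equilibrium with memory therefore has a payoff that no forgetful equilibrium attains.
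\end{IEEEproof}

\section{(Proof of Theorem~\ref{thm:recursion})}\label{app:recursion}

\begin{IEEEproof}
Suppose the process is backward local. For $\eta>0$ put
\[
\beta^{\eta,i}_t=\frac{\beta^{*,i}_t+\eta}{1+\eta|\cA^i_t|}.
\]
This profile is fully mixed and forgetful. Up to a positive factor that does not depend on $x$, the probability $P^{\beta^\eta}(c_t,X_t=x)$ is a polynomial in $\eta$ with nonnegative coefficients. It obeys \eqref{eq:F} without the operator $\operatorname{lo}$. No cancellation can occur, so by induction the vector of its lowest terms is $\pi^*_t$. By \eqref{eq:identity}, the belief of $i$ about $X^{-i}_t$ under $\beta^\eta$ converges to $\pi^*_t(\cdot|x^i_t)$ at every private history.

By Lemma~\ref{lem:values}(i), the action values of $\beta^\eta$ are functions of $(c_t,x^i_t,a^i)$. Condition on the private history at date $t+1$. This shows that they satisfy \eqref{eq:G} with the beliefs and prescriptions of $\beta^\eta$, and with $V^i_{t+1}$ replaced by the $\beta^{\eta,i}_{t+1}$-average of the next action values. The profile $\beta^*$ uses only maximizers of $G^i_t$. Backward induction on $t$ therefore shows that the action values converge to $G^i_t(\pi^*_t,x^i_t,a^i)$ and their averages to $V^i_t(\pi^*_t,x^i_t)$. Lemma~\ref{lem:values}(ii) gives the first claim.

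Suppose the process is not backward local, and take the team of Appendix~\ref{app:main}. At date $t+1$ only $i$ moves and there are no later rewards, so the stage problem has a solution at every $\pi$. All values at that date lie in $[-\tau,1-\tau]$. At date $t$ the truthful prescriptions are a solution, because a false announcement costs $2$ and changes the continuation value by at most $1$. The other dates have no decisions, so the recursion has a solution. Every solution gives a forgetful profile, and this team has no forgetful Nash equilibrium.
\end{IEEEproof}

\end{document}
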